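# Geometry-Adaptive Accelerated Gradient Methods for Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive accelerated methods learn the smoothness and convexity constants of a fixed norm. We show that the norm itself can be learned at an additive cost. Let $\mathcal P$ be any convex cone of preconditioners that has $m$ parameters and contains the identity. We give a deterministic method that minimizes an $L$-smooth, $\mu$-strongly convex function to relative accuracy $\mathrm{tol}$ with
$$O\big(\sqrt{\kappa_{\mathcal P}}\,\ln(1/\mathrm{tol})+m\ln(2L/\mu)\big)$$
gradient evaluations, where $\kappa_{\mathcal P}\le L/\mu$ is the best condition number attainable in $\mathcal P$. No problem constant is an input, and the ambient dimension does not enter the bound. The method also attains the $O(1/k^2)$ rate in the best norm, and it extends to composite objectives and to families of non-Euclidean norms. The main tool is a dimension-free centroid inequality for averages of projections taken in different norms.

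## 1 Introduction

We consider the problem
$$\min_{x\in\mathbb R^d} f(x):=h(x)+g(x),\tag{1}$$
where $h$ is convex and differentiable, $g$ is proper, closed and convex, and the set $X^*$ of minimizers is nonempty. The smooth case is $g=0$.

For an $L$-smooth, $\mu$-strongly convex objective, put $\kappa=L/\mu$. Xu and Chen (2026, Theorem 3.2) state two guarantees for their adaptive method A²GD: the rate $O(1/k^2)$ when $\mu=0$, and $O(\sqrt\kappa\,\ln(1/\mathrm{tol}))$ iterations when $\mu>0$. The theorem has two restrictions.

- **Inputs and line search.** The updates use a bound on the distance to a minimizer and a lower estimate of $\mu$. The count covers iterations but not line-search trials.
- **Fixed geometry.** Only two scalars are adapted. Rescaling one block of variables can make $\kappa$ arbitrarily large, although a preconditioner with two parameters would undo the rescaling.

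Recent work removes the first restriction. We remove both.

**Parameter-free acceleration.** Lan et al. (2023), Jiang et al. (2026) and Kuruzov et al. (2026) obtain optimal rates without problem constants. The last of these also follows changes of curvature from one level set to the next. All these bounds refer to a norm chosen in advance, and in that norm $\sqrt\kappa$ is optimal (Nemirovski and Yudin, 1983).

**Learning a preconditioner.** The closest work is multidimensional backtracking (Kunstner et al., 2023), which turns each failed line search into a cutting plane in the space of diagonal preconditioners. It needs $O(\sqrt d\,\kappa_{\mathcal P}\ln(1/\mathrm{tol}))$ accepted steps. Online scaled gradient methods (Gao et al., 2025) allow convex candidate sets and reach $O(\kappa_{\mathcal P}\ln(1/\mathrm{tol}))$ asymptotically. Neither bound is accelerated.

Tyurin et al. (2026) study an unknown diagonal metric when the optimal value is given. Kovalev (2025) proves accelerated sublinear rates for AdaGrad-type methods with structured preconditioners. For quadratics, Jambulapati et al. (2023) recover structured preconditioners at a cost polynomial in the optimal condition number.

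**Level and centroid methods.** Our inner loop projects onto a polyhedron of cuts, as level methods do (Lemaréchal et al., 1995; Lan, 2015). Descent and null steps at an extrapolated point also appear in Kuruzov et al. (2026). The center-of-gravity method of Levin (1965) and Newman (1965) has complexity proportional to $d$. We instead integrate over the $m$ parameters of the norm, using exponential weights on a continuum as in Cover (1991). The outer loop is a doubling restart scheme; compare Roulet and d'Aspremont (2020).

### Contribution

- We match, up to an absolute constant, the rates of Nesterov's method run with the best preconditioner in an **arbitrary convex family**. The cost of finding that preconditioner is additive, and it is linear in the number of parameters up to a logarithm. We know of no earlier accelerated guarantee for general convex families.
- The result covers composite problems and families of non-Euclidean norms. It needs only quadratic growth for the linear rate, and every line-search trial is counted. The one-parameter family $\{tI\}$ recovers both rates of Xu and Chen without a radius or an estimate of $\mu$.
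- We prove a centroid inequality for projections in different norms (Lemma 3.1). It lets every unproductive step shrink the weight of the candidate norms by a constant factor.

**Limitations and Extensions.** Our bounds count oracle calls. Each step uses exact $m$-dimensional integrals against a log-concave density, and evaluating the integrand requires projections onto polyhedra. We do not bound this arithmetic work, optimize the constants, or report experiments.

We also do not know whether the additive term is sharp, though some polynomial dependence on $m$ is necessary. For the cone of all positive definite matrices, every strongly convex quadratic has $\kappa_{\mathcal P}=1$. Yet on some quadratics with $\kappa=O(d^2)$, a deterministic method needs $\Omega(d)=\Omega(\sqrt m)$ gradients to reach a tolerance of order $1/d$ (Nemirovsky, 1992).

**Background on convex functions and norms.** A *geometry* is a function $P:\mathbb R^d\to[0,\infty)$ that is the square of a norm. It measures gradients. Displacements are measured by the dual norm
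$$|u|_P^2=\sup_a\{2\langle a,u\rangle-P(a)\}.\tag{2}$$
This expression is **jointly convex in $(u,P)$**. A positive definite matrix $P$ is identified with $P(a)=a^\top Pa$, so that $|u|_P^2=u^\top P^{-1}u$. We write $Q\preceq P$ when $Q(a)\le P(a)$ for all $a$.

For $\tau\ge1$, a differentiable geometry is *$\tau$-regular* if
$$P(a+a')\le P(a)+\langle\nabla P(a),a'\rangle+\tau P(a')\qquad\text{for all }a,a'.$$
Matrices are $1$-regular. By the duality between smoothness and strong convexity, a $\tau$-regular $P$ satisfies, for $\lambda\in[0,1]$,
$$|\lambda u+(1-\lambda)u'|_P^2\le\lambda|u|_P^2+(1-\lambda)|u'|_P^2-\frac{\lambda(1-\lambda)}{\tau}|u-u'|_P^2.\tag{3}$$

Let $D_h(y,x)=h(y)-h(x)-\langle\nabla h(x),y-x\rangle$. We call $P$ *admissible* if $D_h(y,x)\le\frac12|y-x|_P^2$ for all $x,y$. An admissible $P$ satisfies the cocoercivity inequality (Nesterov, 2018, Theorem 2.1.5)
$$P\big(\nabla h(y)-\nabla h(x)\big)\le\langle\nabla h(y)-\nabla h(x),y-x\rangle.\tag{4}$$

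Fix $x_0\in\operatorname{dom}g$, and write $E(x)=f(x)-\min f$ and $E_0=E(x_0)>0$. Let $R_P$ and $\kappa_P\ge1$ be the least constants, possibly infinite, such that
$$\operatorname{dist}_P(x,X^*)\le R_P,\qquad \operatorname{dist}_P(x,X^*)^2\le2\kappa_PE(x)\qquad\text{whenever }f(x)\le f(x_0).$$
Here distances are measured in $|\cdot|_P$. For smooth strongly convex $f$ and $P=I/L$, we have $\kappa_P\le\kappa$.

We use two facts about log-concavity.

- **Prékopa (1973).** A marginal of a log-concave function is log-concave.
- **Grünbaum's inequality** (see Lovász and Vempala, 2007). If $X$ is a linear functional of a log-concave random vector, then $\Pr(X\ge\mathbb EX)\ge1/e$.

The notation $\lesssim$ hides only absolute constants.

## 2 Adaptive Gradient Step

We first describe line search over a family of geometries. Let $\mathcal K$ be a bounded convex set of $\tau$-regular geometries in a finite-dimensional space of functions. Let $\pi$ be a probability measure on $\mathcal K$ with a log-concave density relative to the affine hull of $\mathcal K$. For an admissible $P$, define
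$$\mathcal N_P=\{Q\in\mathcal K:\ P/8\preceq Q\preceq P/2\},\qquad \psi_P=\ln\frac1{\pi(\mathcal N_P)}.$$
We assume that some admissible $P$ has $\psi_P<\infty$. The method does not know which one.

Given a point $p$ and a trial geometry $\bar P\in\mathcal K$, compute
$$p^+=\arg\min_u\Big\{\langle\nabla h(p),u\rangle+g(u)+\tfrac12|u-p|_{\bar P}^2\Big\},\qquad \xi=\nabla h(p^+)-\nabla h(p).\tag{5}$$
The optimality condition provides a vector $G$ with
$$G-\nabla h(p)\in\partial g(p^+),\qquad\langle G,p-p^+\rangle=|p-p^+|_{\bar P}^2=\bar P(G).$$
We assume that the proximal oracle returns $p^+$ and $G$. For matrices, $G=\bar P^{-1}(p-p^+)$. When $g=0$, we have $G=\nabla f(p)$.

The trial *passes* if
$$\langle\xi,p^+-p\rangle\le\tfrac12|p^+-p|_{\bar P}^2.\tag{6}$$

**Lemma 2.1.** *If (6) holds, then for all $u$,*
$$f(u)\ge f(p^+)+\langle G,u-p\rangle+\tfrac12\bar P(G).\tag{7}$$
*If (6) fails, then $Q(\xi)<\bar P(\xi)$ for every admissible $P$ and every $Q\in\mathcal N_P$.*

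*Proof.* Put $\delta=p^+-p$. If (6) holds, convexity gives $D_h(p^+,p)\le\langle\xi,\delta\rangle\le\frac12\bar P(G)$. Adding the supporting planes of $h$ at $p$ and of $g$ at $p^+$ yields
$$f(u)\ge f(p^+)-D_h(p^+,p)+\langle G,u-p^+\rangle.$$
Since $\langle G,u-p^+\rangle=\langle G,u-p\rangle+\bar P(G)$, this proves (7).

If (6) fails, then $\langle\xi,\delta\rangle>0$ and
$$\langle\xi,\delta\rangle^2\le\bar P(\xi)|\delta|_{\bar P}^2<2\bar P(\xi)\langle\xi,\delta\rangle.$$
By (4), $Q(\xi)\le\frac12P(\xi)\le\frac12\langle\xi,\delta\rangle<\bar P(\xi)$. ∎

Suppose that $\bar P$ is the mean of a log-concave measure on $\mathcal K$. After a failed trial we may discard the half-space $\{Q:Q(\xi)\ge\bar P(\xi)\}$. This removes at least a fraction $1/e$ of the mass and preserves $\mathcal N_P$. Cutting in the space of preconditioners is the idea of Kunstner et al. (2023).

**Remark 2.1.** Line search eliminates only geometries whose steps are too long. Steps that are too short show up as slow progress of a whole accelerated run. If the geometry were corrected once per run, each correction would cost a full run. The next section makes a correction at every unproductive step.

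## 3 Adaptive Accelerated Gradient Descent Method

The method keeps a current point $x$ and a log-concave weight $W$ on $\mathcal K$, initially $W\equiv1$. It works in *rounds*. A round has a scale $s>0$ and an integer size $n\ge1$, and it sets
$$\Delta=sn^3,\qquad b=2^{14}n,\qquad\rho^2=2n^2\Delta/\tau.$$
Its aim is to reduce $f$ by $64\Delta$ from its starting point $c$. It maintains a polyhedron $U$ that contains every point with value at most $f(x)-2\Delta$.

Each geometry $Q$ proposes its own projection of $c$ onto $U$:
$$u_Q=\arg\min_{u\in U}|u-c|_Q,\qquad d_Q=|u_Q-c|_Q,\qquad\beta_Q=\frac{\rho^2}{\rho^2+d_Q^2},\qquad\omega_Q=\frac{b\rho^2}{d_Q^2}.\tag{8}$$
If $U$ is empty, set $\beta_Q=\omega_Q=0$. The quantity $\omega_Q$ is used only when $c\notin U$. Define
$$Z=\int W\,d\pi,\qquad\widetilde Z=\int We^{b\beta_Q}\,d\pi,\qquad d\nu=\widetilde Z^{-1}We^{b\beta_Q}\,d\pi.$$
The trial geometry $\bar P$ and the momentum point $z$ are averages under $\nu$:
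$$\bar P=\mathbb E_\nu Q,\qquad\bar\beta=\mathbb E_\nu\beta_Q,\qquad z=\mathbb E_\nu[\beta_Qu_Q]/\bar\beta.\tag{9}$$
These averages exist because $\beta_Q$ and $\beta_Qu_Q$ are bounded and continuous in $Q$. Appendix A shows that $\beta_Q$ and $\omega_Q$ are concave in $Q$, so $W$ and $\nu$ remain log-concave.

> **Algorithm 1: Round$(s,n)$**
>
> 1. Set $c\leftarrow x$ and $U\leftarrow\mathbb R^d$.
> 2. If $f(x)\le f(c)-64\Delta$, return *success*.
> 3. If $\bar\beta\le1/4$, set $W(Q)\leftarrow W(Q)e^{\omega_Q/8}$ and return *failure*.
> 4. Set $p\leftarrow(1-1/n)x+z/n$. Compute $p^+$, $G$ and $\xi$ from (5).
> 5. Take the first case that applies, and then go to line 2.
>    - *Rejection.* If (6) fails, set $W(Q)\leftarrow W(Q)\,\mathbf 1\{Q(\xi)<\bar P(\xi)\}$.
>    - *Solution.* If $G=0$, set $x\leftarrow p^+$ and stop the whole method.
>    - *Descent step.* If $f(p^+)\le f(x)-\Delta/n$, set $x\leftarrow p^+$.
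>    - *Null step.* Set $U\leftarrow U\cap\{u:\langle G,z-u\rangle\ge\sqrt{2n\Delta\,\bar P(G)}\}$.

> **Algorithm 2: Geometry-adaptive accelerated method**
>
> **Input:** $x_0$, $\pi$, $\tau$, and any $s_{\rm in}>0$. Set $x\leftarrow x_0$, $W\equiv1$ and $s\leftarrow s_{\rm in}$.
>
> - *Stage 0.* While Round$(s,1)$ succeeds, double $s$. Call the final value $s_0$.
> - *Stage $j=1,2,\dots$* Set $s_j=2^{-j}s_0$. Run Round$(s_j,n)$ for $n=1,2,4,\dots$ until a round fails.

A *step* is one execution of lines 4 and 5, whatever its outcome. It uses two gradients of $h$, one proximal evaluation and at most one value of $f$. Let $x_k$ be the current point after $k$ steps. If the method stops, (7) shows that it has found a minimizer, and we keep $x_k$ constant from then on.

The following lemma is the heart of the analysis. The projections $u_Q$ need not have a log-concave distribution, so Grünbaum's inequality does not apply to them. Nevertheless, their weighted average behaves like a centroid for cuts that have a margin.

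**Lemma 3.1.** *Every null step and every rejection multiplies $\widetilde Z$ by at most $7/8$.*

The total mass can grow only at the start and at the end of a round. This gives one inequality that controls both the unproductive steps and the failed rounds.

**Lemma 3.2.** *At any time, let $N$ be the sum of the sizes of the rounds started, and let $J$ be the number of null steps and rejections. For every admissible $P$,*
$$J+\frac18\sum_{\text{failed rounds}}\omega_P\le8\psi_P+2^{18}N,\tag{10}$$
*where $\omega_P$ is evaluated by (8) at the end of each failed round.*

A failed round with small $\omega_P$ certifies a small optimality gap.

**Lemma 3.3.** *At the end of a failed round,*
$$E(x)\le\max\big\{2sn^3,\ R_P\sqrt{\tau s\,\omega_P}\big\},\qquad E(x)\le\max\big\{2sn^3,\ \tau\kappa_P\,s\,\omega_P\big\}.\tag{11}$$
*Each inequality is asserted when its constant, $R_P$ or $\kappa_P$, is finite.*

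The three lemmas are proved in Appendix A. They lead to the main result, proved in Appendix B.

**Theorem 3.4.** *There is an absolute constant $C$ with the following property. Let $P$ be any admissible geometry with $\psi_P<\infty$, and put*
$$\Gamma_P=1+\psi_P+|\ln(E_0/s_{\rm in})|.$$
*For every $k\ge C\Gamma_P$, the iterates of Algorithm 2 satisfy both bounds below.*

1. *If $R_P<\infty$, then*
$$E(x_k)\le\frac{C(\tau R_P^2+E_0)}{k^2}.$$
2. *If $\kappa_P<\infty$, then*
$$E(x_k)\le CE_0\exp\Big(-\frac{k}{C\sqrt{\tau\kappa_P}}\Big).$$
*Hence, for $\mathrm{tol}\le1/2$, it takes $O(\sqrt{\tau\kappa_P}\ln(1/\mathrm{tol})+\Gamma_P)$ steps to reach $E(x_k)\le\mathrm{tol}\cdot E_0$.*

When $g=0$, we have $E_0\le R_P^2/2$, so the first bound is $O(\tau R_P^2/k^2)$.

The method does not need a bounded candidate set either. Let $\mathcal P$ be an $m$-dimensional convex cone of $\tau$-regular geometries, and fix $P_0\in\mathcal P$. For $T=1,2,4,\dots$, run Algorithm 2 from $x_0$ for $T$ steps, with $\pi$ uniform on
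$$\mathcal K_T=\{Q\in\mathcal P:\ Q\preceq e^{T/(2Cm)}P_0\}.$$
Keep the best point found over all runs.

**Corollary 3.5.**

1. *Let $P\in\mathcal P$ be admissible, with $e^{-\Lambda}P_0\preceq P\preceq e^{\Lambda}P_0$. Both bounds of Theorem 3.4 hold, with a larger absolute constant, after $O(m(1+\Lambda)+|\ln(E_0/s_{\rm in})|)$ steps in total.*
2. *Let $g=0$, let $f$ be $L$-smooth and $\mu$-strongly convex, and let $\mathcal P$ be a cone of positive definite matrices containing $I$. Define*
$$\kappa_{\mathcal P}=\inf\Big\{\varkappa:\ \text{some }P\in\mathcal P\text{ has }\tfrac1{2\varkappa}|y-x|_P^2\le D_f(y,x)\le\tfrac12|y-x|_P^2\text{ for all }x,y\Big\}.$$
*With $P_0$ and $s_{\rm in}$ computed from two gradients, the method reaches $E(x)\le\mathrm{tol}\cdot E_0$, for every $\mathrm{tol}\le1/2$, within*
$$O\big(\sqrt{\kappa_{\mathcal P}}\,\ln(1/\mathrm{tol})+m\ln(2\kappa)\big)\tag{12}$$
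*evaluations of $f$ and $\nabla f$.*

The proof is in Appendix C. In high dimension, the first term of (12) cannot be improved even if the best preconditioner is given (Nemirovski and Yudin, 1983).

## 4 Examples

**Scalar step sizes.** For $\mathcal P=\{tI:t>0\}$, we have $m=1$ and $\ln(2\kappa)\lesssim\sqrt\kappa$. Bound (12) becomes $O(\sqrt\kappa\ln(1/\mathrm{tol}))$. Taking $P=I/L$ in the first part of Corollary 3.5 gives $O(LR^2/k^2)$ for smooth convex $f$, where $R$ bounds the Euclidean distance to $X^*$ on the initial sublevel set. These are the two rates of Xu and Chen.

**Block step sizes.** With one step size per block, $m$ is the number of blocks, whatever their sizes. For example, let $f(x_1,x_2)=F(x_1,\varepsilon x_2)$, where $F$ has condition number $\kappa_0$ and $\varepsilon\in(0,1)$ is unknown. Then $(\varepsilon^2\kappa_0)^{-1}\le\kappa\le\kappa_0/\varepsilon^2$, so the Euclidean bound grows like $1/\varepsilon$. Bound (12) is
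$$O\big(\sqrt{\kappa_0}\ln(1/\mathrm{tol})+\ln(2\kappa_0/\varepsilon)\big).$$

**Combinations of preconditioners.** Given positive semidefinite matrices $B_1=I,B_2,\dots,B_m$, take all sums $\sum_jt_jB_j$ with $t_j>0$. The matrices need not commute. They may, for instance, be the level corrections of an additive multilevel method. We obtain the accelerated rate of the best weights.

**Linear matrix structures.** The positive definite matrices in any linear space containing $I$ form a cone to which (12) applies. Symmetric Toeplitz matrices of bandwidth $w$ give $m=w+1$. Matrices $A\otimes I$ with $A$ of order $r$ give $m=r(r+1)/2$. Sparse approximate inverses give $m$ equal to the number of free entries.

**Non-Euclidean norms.** Squared $\ell_q$ and Schatten-$q$ norms are $(q-1)$-regular for $q\ge2$ (Ball et al., 1994). The inequality defining regularity is linear in $P$ and is preserved under linear maps. Corollary 3.5 therefore applies to the geometries
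$$Q(a)=\sum_{j=1}^mt_j\|A_ja\|_{q_j}^2,\qquad t_j>0,$$
with $\tau=\max_jq_j-1$, provided that the $A_j$ have no common nonzero null vector.

## References

- K. Ball, E. Carlen, E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.* 115, 1994.
- T. Cover. Universal portfolios. *Math. Finance* 1, 1991.
- W. Gao, Y.-C. Chu, Y. Ye, M. Udell. Gradient methods with online scaling. *COLT*, 2025.
- A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford, K. Tian. Structured semidefinite programming for recovering structured preconditioners. *NeurIPS*, 2023.
- L. Jiang, K. Tang, Z. Zhang. Optimal parameter-free first-order methods for convex optimization with unknown growth and smoothness. arXiv:2607.11878, 2026.
- D. Kovalev. SGD with adaptive preconditioning: unified analysis and momentum acceleration. arXiv:2506.23803, 2025.
- F. Kunstner, V. Portella, M. Schmidt, N. Harvey. Searching for optimal per-coordinate step-sizes with multidimensional backtracking. arXiv:2306.02527, 2023.
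- I. Kuruzov, A. Vyguzov, I. Dorofeev, A. Gasnikov. Universal restart-free proximal acceleration with upper and lower curvature adaptation. arXiv:2611.41731, 2026.
- G. Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. *Math. Program.* 149, 2015.
- G. Lan, Y. Ouyang, Z. Zhang. Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. arXiv:2310.12139, 2023.
- C. Lemaréchal, A. Nemirovskii, Y. Nesterov. New variants of bundle methods. *Math. Program.* 69, 1995.
- A. Levin. On an algorithm for the minimization of convex functions. *Soviet Math. Dokl.* 6, 1965.
- L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30, 2007.
- A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- A. Nemirovsky. Information-based complexity of linear operator equations. *J. Complexity* 8, 1992.
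- Y. Nesterov. *Lectures on Convex Optimization*. Springer, 2018.
- D. Newman. Location of the maximum on unimodal surfaces. *J. ACM* 12, 1965.
- A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34, 1973.
- V. Roulet, A. d'Aspremont. Sharpness, restart, and acceleration. *SIAM J. Optim.* 30, 2020.
- A. Tyurin, Q. Pham, V. Khrulkov, I. Oseledets. LongTails: automated research in optimization. arXiv:2611.13872, 2026.
- Z. Xu, L. Chen. Adaptive accelerated gradient descent methods for convex optimization. arXiv:2601.19013, 2026.

## Appendix A: Inequalities for a Single Round

Put $\sigma=\rho/\sqrt b$ and use the coordinates $v=(u-c)/\sigma$. In these coordinates, write $U=\{v:\langle a_i,v\rangle\ge l_i\text{ for all }i\}$. Introduce
$$\mathcal C=\{(w,\beta):\ \beta\ge0,\ \langle a_i,w\rangle\ge\beta l_i\text{ for all }i\},\qquad F_Q(w,\beta)=b(2\beta-\beta^2)-|w|_Q^2.$$
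For fixed $\beta>0$, the least value of $|w|_Q^2$ on $\mathcal C$ is $\beta^2bd_Q^2/\rho^2$. Maximizing over $\beta$ gives
$$b\beta_Q=\max_{\mathcal C}F_Q,\qquad\omega_Q=\sup_{(w,\beta)\in\mathcal C}\{2b\beta-|w|_Q^2\}.\tag{13}$$
Both identities remain true when $U$ is empty, since then $\beta=0$ on $\mathcal C$. By the joint convexity of (2), $\beta_Q$ and $\omega_Q$ are concave in $Q$.

The maximizer of $F_Q$ on $\mathcal C$ is $(w_Q,\beta_Q)$, where
$$w_Q=\beta_Q(u_Q-c)/\sigma,\qquad|w_Q|_Q^2=b\beta_Q(1-\beta_Q).$$
By (3) and optimality, every $(w,\beta)\in\mathcal C$ satisfies
$$F_Q(w,\beta)\le b\beta_Q-\tau^{-1}|w-w_Q|_Q^2-b(\beta-\beta_Q)^2.\tag{14}$$

### Proof of Lemma 3.1

A rejection removes at least a fraction $1/e>1/8$ of $\widetilde Z$, by Grünbaum's inequality for $\nu$. Consider a null step, so that $\bar\beta>1/4$. All expectations below are under the measure $\nu$ before the step.

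*Step 1: the cost of moving across the cut.* Put
$$a=-G/\sqrt{\bar P(G)},\qquad\zeta=(z-c)/\sigma=\mathbb Ew_Q/\bar\beta,\qquad K=\sqrt{2n\Delta}/\sigma=2^7\sqrt\tau.$$
The new cut replaces $\mathcal C$ by $\mathcal C\cap\{X\ge0\}$, where
$$X(w,\beta)=\langle a,w\rangle-\beta(\langle a,\zeta\rangle+K).$$
Write $X_Q=X(w_Q,\beta_Q)$. The choice of $z$ gives
$$\mathbb EX_Q=-K\bar\beta<-K/4.\tag{15}$$

Jensen's inequality for the jointly convex function (2) yields
$$|\mathbb Ew_Q|_{\bar P}^2\le\mathbb E|w_Q|_Q^2\le b\bar\beta.$$
Since $\bar P(a)=1$, it follows that $|\langle a,\zeta\rangle|\le\sqrt{b/\bar\beta}\le2\sqrt b$. Also $K\le\sqrt{\tau b}$. Hence $(\langle a,\zeta\rangle+K)^2\le9\tau b$.

Set $V_Q=\tau(Q(a)+9)$, so that $\mathbb EV_Q=10\tau$. By Cauchy–Schwarz and (14),
$$F_Q(w,\beta)\le b\beta_Q-\frac{(X(w,\beta)-X_Q)^2}{V_Q}\qquad\text{on }\mathcal C.\tag{16}$$
Using $e^{-t}\le1/t$ for $t>0$, we also have
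$$\mathbb E\exp\Big(-\frac{(K/8)^2}{V_Q}\Big)\le\frac{640\tau}{K^2}<\frac1{16}.\tag{17}$$

*Step 2: a log-concave substitute for the distribution function.* Define
$$r_t(Q)=\sup\{F_Q(w,\beta):(w,\beta)\in\mathcal C,\ X(w,\beta)\le t\},\qquad M(t)=\widetilde Z^{-1}\int We^{r_t(Q)}\,d\pi,$$
with $\sup\emptyset=-\infty$. The function $r_t(Q)$ is jointly concave in $(t,Q)$. By Prékopa's theorem, $M$ is log-concave.

If $X_Q\le t$, then $r_t(Q)=b\beta_Q$. If $X_Q>t$, then (16) bounds $r_t(Q)$ from above. Therefore
$$\nu(X_Q\le t)\le M(t)\le\mathbb E\exp\Big(-\frac{(X_Q-t)_+^2}{V_Q}\Big).\tag{18}$$

*Step 3: a constant fraction of the proposals violates the cut.* We claim that
$$\nu(X_Q\le-K/8)\ge3/16.\tag{19}$$
Suppose not. Let $t_0=-K/4$ and let $t_1$ be a median of $X_Q$. Then $t_1>-K/8$, so $\lambda:=t_1-t_0>0$. By (17) and (18), $M(t_0)\le1/4$ and $M(t_1)\ge1/2$. Log-concavity gives, for $t\le t_0$,
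$$\nu(X_Q\le t)\le M(t)\le\tfrac14\,2^{-(t_0-t)/\lambda}.$$
Integrating over $t\le t_0$, and then using the median,
$$\mathbb E(t_0-X_Q)_+\le\frac{\lambda}{4\ln2}<\frac\lambda2\le\mathbb E(X_Q-t_0)_+.$$
Thus $\mathbb EX_Q>t_0$, which contradicts (15). This proves (19).

*Step 4: loss of mass.* By (13) and (16), the cut lowers $b\beta_Q$ by at least $(-X_Q)_+^2/V_Q$. By (17) and (19),
$$\frac{\widetilde Z_{\rm new}}{\widetilde Z}\le\nu(X_Q>-K/8)+\frac1{16}\le\frac78.\qquad∎$$

### Proof of Lemma 3.2

We first show that the update in line 3 multiplies $Z$ by at most $e^b$. At that line $\bar\beta\le1/4$, so in particular $c\notin U$. Before the update, let $d\nu_0=Z^{-1}W\,d\pi$. Jensen's inequality gives
$$Z/\widetilde Z=\mathbb E_\nu e^{-b\beta_Q}\ge e^{-b/4},\qquad\text{that is,}\qquad\mathbb E_{\nu_0}e^{b\beta_Q}\le e^{b/4}.$$

Let $S(t)=\nu_0(\omega_Q\ge t)$. Since $\omega_Q\ge b$ implies $\beta_Q\ge1/2$, Markov's inequality gives $S(b)\le e^{-b/4}$. The function $\omega_Q$ is concave and nonnegative, so $S$ is log-concave by Prékopa's theorem, and $S(0)=1$. Hence $S(t)\le e^{-t/4}$ for $t\ge b$. Consequently,
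$$\mathbb E_{\nu_0}e^{\omega_Q/8}=1+\frac18\int_0^\infty e^{t/8}S(t)\,dt\le e^{b/8}+1\le e^b.$$

At the start of a round, $\beta_Q\equiv1$ and $\widetilde Z=e^bZ$. Descent steps leave $\widetilde Z$ unchanged, and $Z\le\widetilde Z$ throughout. Together with Lemma 3.1, these facts give, at any time,
$$Z\le(7/8)^J\exp(2^{15}N).$$

By Lemma 2.1, no rejection removes a member of $\mathcal N_P$. For $Q\in\mathcal N_P$ we have $|\cdot|_Q^2\le8|\cdot|_P^2$, so $\omega_Q\ge\omega_P/8$ in every failed round. Therefore
$$Z\ge\exp\Big(-\psi_P+\frac1{64}\sum_{\text{failed rounds}}\omega_P\Big).$$
Comparing the two bounds and using $\ln(8/7)\ge1/8$ proves (10). ∎

### Proof of Lemma 3.3

Consider a null step and a point $u$ with $f(u)\le f(x)-2\Delta$. Apply (7) at $x$ and at $u$, with weights $1-1/n$ and $1/n$. Since $p=(1-1/n)x+z/n$,
$$\langle G,z-u\rangle\ge f(x)-f(u)-n\big(f(x)-f(p^+)\big)+\frac n2\bar P(G)\ge\Delta+\frac n2\bar P(G)\ge\sqrt{2n\Delta\,\bar P(G)}.$$
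The value $f(x)$ never increases. Hence, at the end of the round, $U$ contains every $u$ with $f(u)\le f(x)-2\Delta$.

If $E(x)\le2\Delta$, there is nothing to prove. Otherwise put
$$\lambda=\frac{E(c)-E(x)+2\Delta}{E(c)}\in(0,1).$$
The round did not succeed, so $\lambda\le66\Delta/E(c)$. Let $x^*$ be a minimizer nearest to $c$ in $|\cdot|_P$. By convexity, the point $c+\lambda(x^*-c)$ has gap at most $E(x)-2\Delta$, so it lies in $U$. Thus $d_P\le\lambda|x^*-c|_P$, and
$$\omega_P\ge\frac{2^{15}n^3\Delta}{\tau}\cdot\frac{E(c)^2}{66^2\Delta^2|x^*-c|_P^2}\ge\frac{2E(c)^2}{\tau s\,|x^*-c|_P^2}.$$
Insert either $|x^*-c|_P\le R_P$ or $|x^*-c|_P^2\le2\kappa_PE(c)$, and use $E(x)\le E(c)$. ∎

## Appendix B: Proof of Theorem 3.4

Fix $P$ and abbreviate $\Gamma=\Gamma_P$, $\hat R=\sqrt\tau R_P$ and $\hat\kappa=\tau\kappa_P$. We may assume that the method has not stopped by step $k$.

**Counting steps.** A round contains at most $64n$ descent steps. By (10), every round terminates, and
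$$k\le64N+J\lesssim N+\Gamma.$$
Success requires $64sn^3\le E_0$, so every stage terminates. In particular, stage 0 has at most $2\Gamma$ rounds, and $s_0\le\max\{s_{\rm in},E_0\}\le e^\Gamma E_0$.

For $C$ large and $k\ge C\Gamma$, step $k$ therefore occurs in a stage $I+1\ge1$. For $j\le I$, let $n_j$ be the size of the failed round of stage $j$. Let $\omega_j$ be its value of $\omega_P$, and let $e_j$ be the gap at its end. Let $n_{I+1}$ be the size of the round containing step $k$. Put
$$A=\sum_{j=0}^{I+1}n_j,\qquad\text{where }n_0=1.$$
Sizes double within a stage, so $N\le2\Gamma+2A$. By enlarging $C$, we can ensure that $A\ge C_1\Gamma$ for any prescribed absolute constant $C_1$. Then (10) gives an absolute constant $C_2$ such that
$$k\lesssim A,\qquad\sum_{j=0}^I\omega_j\le C_2A.\tag{20}$$
Since $E(x_k)\le e_I$, it remains to bound $e_I$.

**Recursion for the sizes.** Let $B_j=\hat R\sqrt{s_j\omega_j}$ in part 1, and $B_j=\hat\kappa s_j\omega_j$ in part 2. By Lemma 3.3,
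$$e_j\le\max\{2s_jn_j^3,\ B_j\}.\tag{21}$$
If $n_{j+1}>1$, then a round of size $n_{j+1}/2$ succeeded in stage $j+1$. Hence
$$4s_jn_{j+1}^3=8s_{j+1}n_{j+1}^3\le e_j.$$
By (21), either $n_{j+1}<n_j$ or $n_{j+1}^3\le B_j/s_j$. Since sizes are powers of two, we obtain, for $0\le j\le I$,
$$n_{j+1}\le\max\big\{1,\ n_j/2,\ (B_j/s_j)^{1/3}\big\}.\tag{22}$$
The success condition also gives, for $0\le j\le I+1$,
$$n_j\le1+(E_0/s_j)^{1/3}.\tag{23}$$

**Part 1.** Put $\vartheta_j=(C_2\hat R^2A/s_j)^{1/6}$. This sequence grows by the factor $2^{1/6}$ at each stage, and $(B_j/s_j)^{1/3}\le\vartheta_j$ by (20). Induction in (22) shows that both $n_j$ and $n_{j+1}$ are at most $\max\{1,\vartheta_j\}$. Thus
$$A\le I+2+10\vartheta_I,\qquad e_I\le2s_I\max\{1,\vartheta_I^3\}.$$

If $\vartheta_I\ge A/20$, then $\vartheta_I\ge1$ for $C_1\ge20$, and
$$e_I\le\frac{2C_2\hat R^2A}{\vartheta_I^3}\lesssim\frac{\hat R^2}{A^2}.$$
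Otherwise $I\ge A/2-2$, and
$$e_I\le2A^3s_I\le8A^3e^\Gamma2^{-A/2}E_0\lesssim\frac{E_0}{A^2},$$
because $\Gamma\le A/C_1$. Since $k\lesssim A$, this proves part 1.

**Part 2.** Let $j_0\ge0$ be the least index with $s_{j_0}\le E_0(56/A)^3$. The bound on $s_0$ gives $j_0\le1+2\Gamma+3\log_2A$. Summing the geometric series in (23),
$$\sum_{j\le\min\{j_0,\,I+1\}}n_j\le j_0+1+\frac{7A}{56}\le\frac A4$$
when $C_1$ is large. Hence $\ell:=I+1-j_0\ge1$.

Now sum (22) over $j_0\le j\le I$. Hölder's inequality and (20) give
$$\frac{3A}4\le\ell+\frac A2+\sum_{j=j_0}^I(\hat\kappa\omega_j)^{1/3}\le\ell+\frac A2+\ell^{2/3}(C_2\hat\kappa A)^{1/3}.$$
Since $\hat\kappa\ge1$, it follows that $\ell\gtrsim A/\sqrt{\hat\kappa}$.

Moreover, $s_I=2^{1-\ell}s_{j_0}\lesssim2^{-\ell}E_0/A^3$. By (20) and (21),
$$e_I\le s_I\max\{2A^3,\ C_2\hat\kappa A\}\lesssim\Big(1+\frac{\hat\kappa}{A^2}\Big)2^{-\ell}E_0.$$
If $A\ge\sqrt{\hat\kappa}$, this is the required estimate, because $k\lesssim A$. If $A<\sqrt{\hat\kappa}$, then $k\lesssim\sqrt{\hat\kappa}$, and the estimate follows from $E(x_k)\le E_0$ after enlarging $C$. ∎

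## Appendix C: Proof of Corollary 3.5

**Part 1.** Write $t=T/(2Cm)$. Suppose that $t\ge\Lambda$, so that $P/4\in\mathcal K_T$, and put $\eta=e^{-t-\Lambda}/4$. The set
$$(1-\eta)\frac P4+\eta\,\mathcal K_T$$
lies in $\mathcal K_T$ by convexity, and it has $\pi$-measure $\eta^m$. Each of its members $Q$ satisfies
$$\frac P8\preceq Q\preceq\frac P4+\frac{e^{-\Lambda}P_0}4\preceq\frac P2.$$
Hence $\psi_P\le m(t+\Lambda+\ln4)$. The runs with $t<\Lambda$ are also well defined, since the same construction applies to a sufficiently small multiple of $P$, which is again admissible.

For $t\ge\Lambda$ we therefore have
$$C\Gamma_P\le\frac T2+C\big(1+m(\Lambda+\ln4)+|\ln(E_0/s_{\rm in})|\big).$$
Both $t\ge\Lambda$ and $T\ge C\Gamma_P$ hold once $T$ exceeds an absolute multiple of $m(1+\Lambda)+|\ln(E_0/s_{\rm in})|$. After $k$ steps in total, the last completed run has length $T\ge k/4$. Apply Theorem 3.4 to that run.

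**Part 2.** Choose any $x'\ne x_0$ and set
$$L_0=\frac{\|\nabla f(x')-\nabla f(x_0)\|}{\|x'-x_0\|}\in[\mu,L],\qquad P_0=\frac I{L_0},\qquad s_{\rm in}=\frac{\|\nabla f(x_0)\|^2}{L_0}.$$
The inequalities $2\mu E_0\le\|\nabla f(x_0)\|^2\le2LE_0$ give $|\ln(E_0/s_{\rm in})|\le\ln(2\kappa)$.

Since $I/L\in\mathcal P$, there is a $P\in\mathcal P$ that satisfies the two-sided inequality defining $\kappa_{\mathcal P}$ with some $\varkappa\le\min\{\kappa,2\kappa_{\mathcal P}\}$. This $P$ is admissible and has $\kappa_P\le2\kappa_{\mathcal P}$. Comparing with the Euclidean bounds on $D_f$ gives
$$\frac I{\kappa L}\preceq P\preceq\frac I\mu,$$
so we may take $\Lambda=2\ln\kappa$. Part 1 with $\tau=1$ now yields (12). ∎
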